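# The price of joint minimization in variance-regularized learning under heavy tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning procedures, including CVaR, DRO and Holland's modified Sun-Huber method, minimize one sample average jointly in the decision and some auxiliary variables. We determine the sample complexity of the best objective of this form when losses have finite but unknown variance. Over a fixed finite class, competing with the mean plus $\varepsilon$ standard deviations at confidence $1-\delta$ takes order $\varepsilon^{-2}/\delta$ samples if $\delta\ge\varepsilon^2$, and order $\varepsilon^{-4}\log(1/\delta)/\log(1/\varepsilon)$ otherwise. Unrestricted learners need only order $\varepsilon^{-2}\log(1/\delta)$. The lower bound permits any number of auxiliary variables and any tuning on the data. A new location-scale objective attains it, with an asymptotically exact constant at high confidence.

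## 1 Introduction

Suppose a learner must choose a decision $h\in\mathcal H$ from $n$ IID copies of the random losses $\mathsf L(h)$, knowing only that their means $m(h)$ and standard deviations $\sigma(h)$ are finite. Each mean can be estimated with sub-Gaussian accuracy [5], even without knowledge of the variance [11, 14]. Minimizing a robust estimate over $h$, as in Brownlees et al. [4], is statistically sound, but it leads to a bi-level program.

Holland [9] proposed a way to avoid the second level. Starting from the mean estimator of Sun [17], he moves its location $a$ and scale $b$ into the outer problem and minimizes

$$
\alpha_0 a+\beta_0 b+\frac{\lambda_0 b}{n}\sum_{i=1}^n\rho\left(\frac{\mathsf L_i(h)-a}{b}\right),\qquad \rho(x)=\sqrt{x^2+1}-1, \tag{1}
$$

jointly in $(h,a,b)$. The target of this *modified Sun-Huber objective* is the mean-SD criterion

$$
\mathrm{MS}(h;\lambda):=m(h)+\sqrt\lambda\,\sigma(h).
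$$

Its appeal, shared with conditional value-at-risk (CVaR) and distributionally robust optimization (DRO), is that a single sample average can be passed to a stochastic gradient solver.

In this paper we ask what that convenience costs. Can *any* objective of this form, with another $\rho$ or more auxiliary variables, match the guarantees of a learner that minimizes a robust estimate? We show that none can, and we determine the best performance available. We set up the problem in §2 and state the results in §3. Proofs are in the appendix.

## 2 Background

We define the objectives of interest in §2.1 and the guarantee asked of them in §2.2, and then summarize our results in §2.3.

### 2.1 Joint objectives

A *joint objective* is given by any set $\Theta$ and any function $g:\mathbb R\times\Theta\to(-\infty,\infty]$. Writing $Q_h$ for the empirical distribution of $\mathsf L_1(h),\dots,\mathsf L_n(h)$, the learner returns a minimizer of

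$$
G(Q_h):=\inf_{\theta\in\Theta}\frac1n\sum_{i=1}^n g(\mathsf L_i(h),\theta). \tag{2}
$$

We assume no convexity, continuity or monotonicity. Besides (1), this covers empirical risk minimization (ERM) with any truncated or transformed loss, tilted risks of either sign [12], CVaR [15], optimized certainty equivalents [2], and divergence-based DRO in its dual form [6]. Sample variance penalization [13] is the case $g(x,a,b)=x+\sqrt\lambda\,((x-a)^2/b+b)/2$ with $b>0$.

Functionals of the form (2) are known as Bayes risks, and their concavity under mixing is classical (see [7]). We need only the following consequence, obtained by fixing $\theta$ and using linearity:

$$
Q\in\operatorname{conv}\{Q_1,\dots,Q_k\}\quad\Longrightarrow\quad G(Q)\ge\min_j G(Q_j). \tag{3}
$$

### 2.2 What finite variance allows

Given $\lambda,\eta>0$ and a tolerance $\tau\ge0$, call $h$ *acceptable* if

$$
m(h)-\sqrt\eta\,\sigma(h)\le\min_{h'\in\mathcal H}\mathrm{MS}(h';\lambda)+\tau. \tag{4}
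$$

The slack $\eta$ is needed because a sample cannot reveal a large loss that has not yet occurred, as in Bahadur and Savage [1]. An objective *fails* on a sample if one of its minimizers is not acceptable. Without this convention, one could take $g\equiv0$ and hide any algorithm in the tie-breaking rule.

Throughout, $|\mathcal H|\le M$, and $c,C$ denote positive universal constants. We assume

$$
0<\eta\le\lambda\le1,\qquad \eta\le\tfrac1{16},\qquad 0<\delta\le\tfrac18,\qquad M\ge4,
$$

and write $\bar\lambda=\lambda/(1+\lambda)$ and $\bar\eta=\eta/(1+\eta)$.

Our benchmark is the trimmed mean. For $0<x\le(n/(\sqrt2+1)^2-2)^{1/2}$, removing $\lceil x^2/2\rceil$ points from each end of a sample gives error at most $13(1+x)\sigma/\sqrt n$ with probability at least $1-4e^{-x^2/2}$ [14, Thm. 1.1.1]. By a union bound, with probability at least $1-\delta$ all minimizers of the trimmed mean satisfy (4) with $\tau=0$, once $n\ge CN_0$, where

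$$
N_0:=\frac{\log(M/\delta)}{\eta}.
$$

Rubtsov [16] recently showed that the location fitted by Sun's program is also sub-Gaussian, with the asymptotically optimal constant. Joint minimization, however, ranks decisions by the *value* of the program, to which that result does not apply.

### 2.3 Overview of contributions and limitations

Put $r:=\log(1/\delta)/\log(1/\eta)$ and

$$
N_1:=\begin{cases}1/(\lambda\delta),&\delta\ge\eta,\\ r/(\lambda\eta),&\delta<\eta.\end{cases}
$$

Our main result is that for every $\tau>0$, the best joint objective needs order $N_0+N_1$ samples (§3.1–§3.3). For scale-invariant objectives such as (1), the best order is $N_0+1/(\lambda\delta)$ (§3.4). For example, fix $M$, take $\lambda=\eta=\varepsilon^2$ and $\delta=\varepsilon^5$, and let $\varepsilon\to0$.

| Learner | Samples for (4) |
|---|---|
| Trimmed mean | $O(\varepsilon^{-2}\log(1/\varepsilon))$ |
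| Best joint objective | $(2+o(1))\,\varepsilon^{-4}$ |
| Best scale-invariant joint objective | $\Theta(\varepsilon^{-7})$ |

The closest earlier results concern individual procedures. Catoni [5] shows that Chebyshev's bound is essentially tight for the sample mean. Van Parys and Zwart [18, Props. 2.1 and 2.4] prove polynomial lower bounds on the error probabilities of optimal transport and variance-regularized estimates. We know of no earlier bound over the whole class (2).

Our results are statistical and concern finite classes. The optimal objective we construct is non-convex, and we make no claim about its numerical behavior. Objectives that use pairs of data points, or differences between the losses of two decisions, fall outside (2).

## 3 Theory

### 3.1 A good decision that looks like a mixture of bad ones

By (3), a decision cannot be the unique minimizer if its empirical loss distribution is a mixture of those of its rivals. To exploit this, consider four decisions with independent losses, distributed as follows.

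| Decision | $\mathbf P(\mathsf L=-1)$ | $\mathbf P(\mathsf L=0)$ | $\mathbf P(\mathsf L=D)$ |
|---|---|---|---|
| $h_0$ | $0$ | $1$ | $0$ |
| $h_1$ | $w$ | $1-w-\pi$ | $\pi$ |
| $h_2$ | $1-v$ | $0$ | $v$ |
| $h_3$ | $0$ | $0$ | $1$ |

For suitable $w\asymp\lambda$, $v\asymp\eta$, $D\asymp1/\eta$ and $\pi\asymp\lambda\eta^2$, only $h_1$ satisfies (4) with $\tau=0$. Suppose its sample contains about $n\lambda\eta$ copies of $D$. It then looks like the result of following $h_2$ on a fraction $w$ of the data and $h_0$ on the rest. Thus order $n\lambda\eta$ outliers defeat every joint objective, while a trimmed mean can afford to discard order $n\eta$.

**Proposition 1 (Lower bound).** *Let $\tau\ge0$ and $n\le c(N_0+N_1)$. There is a problem with at most $M$ decisions and finitely many non-negative loss values, and an event of probability greater than $\delta$, on which every joint objective fails.*

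The event does not depend on $g$. The bound therefore holds even if $g$ is chosen by cross-validation, from a pilot estimate of scale, or with full knowledge of the distribution.

### 3.2 Deriving an optimal objective

In the example, $h_2$ has to be rejected because of a fraction $\eta$ of its losses. This suggests clipping standardized losses $1/\eta$ times further out on the right than on the left. We keep the concomitant scale $b$ of (1), and reward small locations through an exponential weight, in the spirit of negative tilting [12].

> **Algorithm 1 (Asymmetric concomitant clipping)**
>
> **Inputs:** the losses, $\lambda$, $\eta$, a tolerance $\tau>0$, and $\gamma\in(0,1/10]$.
>
> **Set:** $\kappa=(1-\gamma)\bar\eta$, $\ \beta=\gamma\kappa\bar\lambda$, $\ s=\tau/\log(1/\beta)$.
>
> **Set:** $\psi(x)=\max\{-\kappa,\min\{x,1\}\}$ and
> $$F_n(h;a,b)=\beta+\frac1n\sum_{i=1}^n\psi\left(\frac{\mathsf L_i(h)-a}{b}\right).$$
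>
> **Minimize:** $e^{-a/s}F_n(h;a,b)$ over $h\in\mathcal H$, $a\in\mathbb R$ and $b>0$, in the sense of (2).

**Proposition 2 (Upper bound).** *Let $q=(1-2\gamma)n\kappa\bar\lambda$. On every problem with at most $M$ decisions and finite variances, Algorithm 1 fails with probability at most*

$$
3M e^{-\gamma^2n\bar\eta/16}+\min\left\{\frac{13}{n\lambda},\ (13\eta)^{q}\right\}. \tag{5}
$$

The tolerance does not appear in (5), so it can be taken arbitrarily small. No bound on the means or variances is required.

### 3.3 The exact sample complexity

Let $n^\star_\tau$ be the least $n$ for which some joint objective fails with probability at most $\delta$ on every problem with at most $M$ decisions and finite variances. The objective may depend on $n,\lambda,\eta,\delta,M$ and $\tau$.

**Proposition 3 (Main result).** *For every $\tau>0$,*

$$
c(N_0+N_1)\le n^\star_\tau\le C(N_0+N_1).
$$

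*Moreover, along any sequence of parameters for which $N_0/N_1\to0$ and $r$ tends to a non-integer limit in $(1,\infty]$,*

$$
n^\star_\tau=(1+o(1))\,\frac{1}{\lambda\eta}\left\lfloor\frac{\log(1/\delta)}{\log(1/\eta)}\right\rfloor. \tag{6}
$$

*Both upper bounds are attained by Algorithm 1.*

To interpret this, fix $M$ and let $\lambda=\eta=\varepsilon^2$. For $\delta\ge\varepsilon^2$, no joint objective improves by more than a constant factor on Chebyshev's bound for plain ERM. For smaller $\delta$, logarithmic dependence on $1/\delta$ becomes possible, at the price of replacing $\varepsilon^{-2}$ by $\varepsilon^{-4}/\log(1/\varepsilon)$. The integer in (6) counts the outliers that the objective must withstand, and each one costs $1/(\lambda\eta)$ samples.

### 3.4 Scale invariance and comparison with CVaR

Algorithm 1 uses $\tau$ as a unit of loss. Call an objective *scale-invariant* if multiplying all losses by a positive constant leaves its minimizers in $\mathcal H$ unchanged. This holds for (1), for sample variance penalization, and for CVaR and divergence-based DRO.

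**Proposition 4 (Zero tolerance).** *We have*

$$
c\left(N_0+\frac1{\lambda\delta}\right)\le n^\star_0\le C\left(N_0+\frac1{\lambda\delta}\right).
$$

*The upper bound is attained by CVaR at quantile level $\bar\eta/2$. For scale-invariant objectives, the lower bound holds for every $\tau\ge0$.*

In particular, however $\alpha_0,\beta_0,\lambda_0$ are set before seeing the data, the modified Sun-Huber objective needs at least order $1/(\lambda\delta)$ samples. Its worst-case sample complexity for (4) cannot improve on that of CVaR by more than a constant factor.

### 3.5 Weaker goals and stronger assumptions

When $g$ is fixed in advance, the obstruction is already present for the ordinary excess risk with two decisions.

**Proposition 5 (Ordinary excess risk).** *Let $\lambda=\eta=\varepsilon^2$, $\tau\ge0$ and $n\le cN_1$. For every joint objective, there is a problem with two decisions in which, with probability greater than $\delta$, some minimizer $h$ satisfies*

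$$
m(h)-\min_{h'}m(h')>\varepsilon\max_{h'}\sigma(h')+\tau.
$$

*The same holds for real-valued $g$ if the infimum in (2) is replaced by a supremum.*

By contrast, the sum of the losses remaining after $k$ are trimmed from each end equals

$$
\inf_a\sup_{a'}\left[(n-k)a-ka'+\sum_{i=1}^n\big((\mathsf L_i-a)_+-(\mathsf L_i-a')_+\big)\right].
$$

So one minimized and one maximized scalar together give sub-Gaussian guarantees, while any number of variables of a single kind do not.

Finally, measuring deviations by a higher moment does not restore the sub-Gaussian rate.

**Proposition 6 (Higher moments).** *Fix $p>2$ and let $\lambda=\eta=\varepsilon^2$. On both sides of (4), replace $\sigma(h)$ by $\sigma_p(h)=(\mathbf E|\mathsf L(h)-m(h)|^p)^{1/p}$. There is a constant $C_p$ such that for all small $\varepsilon$ and all $n\le\varepsilon^{-2p/(p-1)}/C_p$, some problem with four decisions makes every joint objective fail with probability at least $\varepsilon^{C_p}$.*

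The exponent $2p/(p-1)$ exceeds $2$ for every finite $p$. We do not prove a matching upper bound in this case.

## A Technical appendix

### A.1 Basic facts

For $B>0$ and $y\in\mathbb R$, completing the square gives

$$
\min\{y,B\}\ge y-\frac{y^2}{4B},\qquad \max\{y,-B\}\le y+\frac{y^2}{4B}. \tag{7}
$$

If $S$ is a sum of independent $[0,1]$-valued variables, then for $0<\gamma<1$ and $y>0$, Chernoff's bounds give

$$
\mathbf P(S\le(1-\gamma)\mathbf ES)\le e^{-\gamma^2\mathbf ES/2},\qquad \mathbf P(S\ge y)\le(e\,\mathbf ES/y)^y. \tag{8}
$$

If $S$ is binomial, then also $\mathbf P(S\le\lceil\mathbf ES\rceil)\ge1/2$ [10].

For independent $Y_i\le B$ with $\sum_i\mathbf EY_i^2\le\nu$, Bennett's inequality [3, Thm. 2.9] implies

$$
\mathbf P\Big(\sum_i(Y_i-\mathbf EY_i)\ge y\Big)\le\left(\frac{e\nu}{By}\right)^{y/B},\qquad y>0. \tag{9}
$$

### A.2 Deviation bounds

**Lemma 7.** *Let $Y_1,\dots,Y_n$ be IID with $\mathbf EY_1\ge\sqrt{\bar\eta}/2$ and $\mathbf EY_1^2\le1$, and let $0<\gamma\le1$. With probability at least $1-2e^{-\gamma n\bar\eta/16}$, there is a set $I$ of at least $(1-\gamma\bar\eta)n$ indices with $\sum_{i\in I}Y_i\ge0$.*

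*Proof.* Put $u=2/\sqrt{\gamma\bar\eta}$ and $I=\{i:Y_i\ge-u\}$. The number of indices outside $I$ has mean at most $\gamma\bar\eta n/4$. By (8), it exceeds $\gamma\bar\eta n$ with probability at most $(e/4)^{\gamma\bar\eta n}$.

Let $Z_i=\max\{Y_i,-u\}$ and $t=1/(2u)\le\sqrt{\bar\eta}/4$. Since $e^y\le1+y+y^2$ for $y\le1$,

$$
\mathbf Ee^{-tZ_i}\le1-t\sqrt{\bar\eta}/2+t^2\le1-t\sqrt{\bar\eta}/4\le e^{-\gamma\bar\eta/16}.
$$

Hence $\mathbf P(\sum_iZ_i<0)\le e^{-\gamma n\bar\eta/16}$. Finally, $\sum_{i\in I}Y_i\ge\sum_iZ_i$. ∎

The next lemma uses the truncation argument of Fuk and Nagaev [8].

**Lemma 8.** *Let $Y_i\le1$ be independent with $\sum_i\mathbf EY_i^2\le\nu$. For every integer $j\ge0$ and every $\zeta>0$, there is a constant $C_{j,\zeta}$ such that*

$$
\mathbf P\Big(\sum_i(Y_i-\mathbf EY_i)\ge j+\zeta\Big)\le C_{j,\zeta}\,\nu^{j+1}.
$$

*Proof.* Let $B=\zeta/(j+1)$ and $Y_i'=\min\{Y_i,B\}$. The probability that more than $j$ of the $Y_i$ exceed $B$ is at most $(\nu/B^2)^{j+1}$. Otherwise $\sum_iY_i\le j+\sum_iY_i'$, so the event in question forces $\sum_i(Y_i'-\mathbf EY_i')\ge\zeta$. By (9), this has probability at most $(e\nu/(B\zeta))^{j+1}$. ∎

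### A.3 The four-decision problem

Here we consider the problem of §3.1 and write $Q_j=Q_{h_j}$.

**Lemma 9.** *Suppose $\pi\le1/2$, $\lceil nv\rceil<n$, and the integer $k$ satisfies*

$$
\max\left\{2n\pi,\ \frac{\lceil nw\rceil\lceil nv\rceil}{n-\lceil nv\rceil}\right\}\le k\le n. \tag{10}
$$

*Then $Q_1\in\operatorname{conv}\{Q_0,Q_2,Q_3\}$ with probability at least $\frac14\big(n\pi/(ek)\big)^k$.*

*Proof.* Let $U$ and $K$ count the values $-1$ and $D$ in the sample of $h_1$. Let $W$ count the value $D$ in the sample of $h_2$. If $W<n$ and $t=U/(n-W)$, comparing the three atoms shows that

$$
Q_1=\frac{n-U-K}{n}\,Q_0+t\,Q_2+\frac{K-tW}{n}\,Q_3.
$$

By (10), this is a convex combination whenever $K=k$, $U\le\lceil nw\rceil$ and $W\le\lceil nv\rceil$. Now

$$
\mathbf P(K=k)\ge(n\pi/k)^ke^{-2n\pi}\ge\big(n\pi/(ek)\big)^k.
$$

Given $K=k$, the counts $U$ and $W$ are independent binomials, with means $(n-k)w/(1-\pi)\le nw$ and $nv$. Each meets its bound with probability at least $1/2$. ∎

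**Lemma 10.** *Let $0<\gamma\le1/8$, $(1+4\gamma)\bar\lambda\le w\le3/4$ and $(1+4\gamma)\bar\eta\le v\le3/4$. Set $D=1/(\gamma v)$ and $\pi=\gamma^3wv^2$. Then*

$$
\mathrm{MS}(h_1;\lambda)<0<m(h_2)-\sqrt\eta\,\sigma(h_2).
$$

*Proof.* For any square-integrable $X$, we have $(\mathbf EX)^2>\lambda\operatorname{Var}X$ if and only if $(\mathbf EX)^2>\bar\lambda\,\mathbf EX^2$, and likewise for $\eta$. Direct calculation gives

$$
m(h_1)\le-(1-\gamma)w,\quad \mathbf E\mathsf L(h_1)^2=(1+\gamma)w,\quad m(h_2)\ge\frac{1-\gamma}{\gamma},\quad \mathbf E\mathsf L(h_2)^2\le\frac{1+\gamma}{\gamma^2v}.
$$

Both claims follow, because $(1+4\gamma)(1-\gamma)^2>1+\gamma$ for $0<\gamma\le1/8$. ∎

After multiplying all losses by a large constant, $h_1$ is the only acceptable decision for the given $\tau$. Adding a constant then makes the losses non-negative. Neither operation changes the event of Lemma 9, and by (3) every joint objective fails on that event.

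## B Proofs of the propositions

### Proof of Proposition 1

It suffices to treat $n\le N_0/3$ and $n\le cN_1$. Since $N_0/3>1/\eta$, in the second case we may assume $n\eta\ge1$.

**Step 1: $n\le N_0/3$.** Let one decision have loss zero, and let $M-1$ others have independent Bernoulli$(\eta)$ losses. The latter satisfy $m-\sqrt\eta\,\sigma>0$, so after rescaling they are unacceptable. If one of them has an all-zero sample, it ties with the only acceptable decision, and every objective fails.

We have $(1-\eta)^n\ge e^{-3n\eta/2}\ge\sqrt{\delta/M}$. The probability of a tie is therefore at least

$$
1-\exp\big(-(M-1)\sqrt{\delta/M}\big)\ge1-e^{-2\delta}>\delta.
$$

**Step 2: $1/\eta\le n\le cN_1$.** Apply Lemma 10 with $\gamma=1/8$, and set

$$
w=\tfrac32\bar\lambda,\qquad v=\max\left\{\tfrac32\eta,\ \frac1{8n\lambda}\right\}\le\tfrac18,\qquad k=\lceil8n\lambda v\rceil\le n.
$$

Both $nw$ and $nv$ exceed $1/2$, so rounding up at most doubles them. The fraction in (10) is thus at most $\frac{16}3nwv\le8n\lambda v\le k$. Also $2n\pi\le nwv\le k$.

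Since $k\le16n\lambda v$ and $w\ge3\lambda/4$, the ratio $n\pi/k$ is at least a universal multiple of $v$. The event of Lemma 9 therefore has probability at least $3(c_1v)^k$ for a universal $c_1>0$. We claim that $(c_1v)^k>\delta$ if $c$ is small enough.

- Suppose $v=1/(8n\lambda)$, so that $k=1$. We always have $N_1\le1/(\lambda\delta)$, since $r/\eta\le\eta^{-r}$ for $r\ge1$. Hence $c_1v\ge c_1\delta/(8c)>\delta$.
- Otherwise $n\lambda\eta>1/12$, which for $c<1/12$ forces $\delta<\eta$. Then $k\le24n\lambda\eta\le24cr$. As $\eta\le1/16$, we have $c_1v\ge\eta^{C_1}$ for a universal $C_1$. Hence $(c_1v)^k\ge\eta^{24C_1cr}>\eta^r=\delta$.

So the event has probability greater than $3\delta$. We will use the extra factor for Proposition 5. ∎

### Proof of Proposition 2

Write $a_-(h)=m(h)-\sqrt\eta\,\sigma(h)$. Let $h^\star$ minimize $\mathrm{MS}(\cdot\,;\lambda)$, with value $a_+$.

**Step 1: no decision looks too good.** We show that for each $h$, with probability at least $1-3e^{-\gamma^2n\bar\eta/16}$,

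$$
F_n(h;a,b)\ge0\quad\text{for all }a\le a_-(h)\text{ and }b>0. \tag{11}
$$

This is immediate if $\sigma(h)=0$. Otherwise put

$$
X_i=\frac{\mathsf L_i(h)-a_-(h)}{\sqrt{1+\eta}\,\sigma(h)},\qquad\text{so that}\quad \mathbf EX_i=\sqrt{\bar\eta},\quad\mathbf EX_i^2=1. \tag{12}
$$

Since $\psi$ is non-decreasing, it suffices to show $\sum_i\psi(tX_i)\ge-n\beta$ for all $t>0$. Let $t_0=2\sqrt{\bar\eta}$. By (7), $\mathbf E\min\{t_0X_i,1\}\ge\bar\eta$.

For $t\ge t_0$, we have $\psi(tX_i)\ge W_i-\kappa$, where $W_i=\min\{t_0(X_i)_+,1\}$. These variables lie in $[0,1]$ and have mean at least $\bar\eta$. By (8), $\sum_iW_i\ge n\kappa$ except with probability $e^{-\gamma^2n\bar\eta/2}$. This one event covers all $t\ge t_0$.

For $t\le t_0$, we have $\psi(tX_i)\ge tY_i$, where $Y_i=\min\{X_i,1/t_0\}$. Here $\mathbf EY_i\ge\bar\eta/t_0=\sqrt{\bar\eta}/2$ and $\mathbf EY_i^2\le1$. On the event of Lemma 7, for all such $t$,

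$$
\sum_i\psi(tX_i)\ge t\sum_{i\in I}Y_i-\kappa\gamma\bar\eta n\ge-n\beta,
$$

where we used $\bar\eta\le\bar\lambda$. This proves (11).

**Step 2: the best decision looks good enough.** We show that, except with probability at most the second term of (5),

$$
G(Q_{h^\star})\le-\beta e^{-a_+/s}. \tag{13}
$$

If $\sigma(h^\star)=0$, then for any $a>a_+$ and small $b$ we have $F_n=\beta-\kappa\le-\beta$. Letting $a\downarrow a_+$ gives (13). Otherwise put

$$
X_i=\frac{\mathsf L_i(h^\star)-a_+}{\sqrt{1+\lambda}\,\sigma(h^\star)},\qquad\text{so that}\quad \mathbf EX_i=-\sqrt{\bar\lambda},\quad\mathbf EX_i^2=1. \tag{14}
$$

Take $a=a_+$, and choose the deterministic $b$ for which the summands of $F_n$ are $Y_i=\psi(2\kappa\sqrt{\bar\lambda}\,X_i)$. From $\psi(y)\le\max\{y,-\kappa\}$, (7) and $|\psi(y)|\le|y|$, we obtain

$$
\mathbf EY_i\le-\kappa\bar\lambda,\qquad \sum_i\mathbf EY_i^2\le\nu:=4n\kappa^2\bar\lambda.
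$$

Thus $F_n(h^\star;a_+,b)\le-\beta$, and hence (13) holds, unless

$$
\sum_i(Y_i-\mathbf EY_i)\ge q. \tag{15}
$$

Chebyshev's inequality bounds the probability of (15) by $\nu/q^2\le13/(n\lambda)$. Inequality (9) with $B=1$ bounds it by $(e\nu/q)^q\le(13\eta)^q$.

**Step 3: comparison.** Suppose that (13) holds and that (11) holds for every $h$. Since $F_n\ge-1$ everywhere, (11) gives $G(Q_h)\ge-e^{-a_-(h)/s}$. Any minimizer $h$ therefore satisfies $e^{-a_-(h)/s}\ge\beta e^{-a_+/s}$, that is,

$$
a_-(h)\le a_++s\log(1/\beta)=a_++\tau.
$$

This is (4), and a union bound gives (5). ∎

### Proof of Proposition 3

The lower bound up to constants is Proposition 1. For the upper bound take $\gamma=1/10$, so that $q\ge n\lambda\eta/3$. Since $13\eta\le\eta^{1/14}$ for $\eta\le1/16$, the second term of (5) is at most $\min\{13/(n\lambda),\eta^{n\lambda\eta/42}\}$. Each term of (5) is then at most $\delta/2$ once $n\ge C(N_0+N_1)$.

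We turn to (6). Eventually $r>1$, and then $N_0/N_1\ge\lambda\log(1/\eta)$. Hence $\lambda\to0$ and $\eta\to0$. Write $j=\lfloor r\rfloor$ and fix $\zeta\in(0,1/2)$.

**Upper bound.** Let $n=\lceil(1+2\zeta)j/(\lambda\eta)\rceil$. Fix $\gamma\le1/10$ with $(1-2\gamma)(1-\gamma)(1+2\zeta)>1+\zeta$, so that eventually $q\ge(1+\zeta)j$. The first term of (5) is $o(\delta)$ because $n/N_0\to\infty$. It remains to bound the probability of (15).

- If $r\to\infty$, it is at most $(13\eta)^{(1+\zeta)j}=o(\eta^r)$.
- If $r$ has a finite non-integer limit, then $j$ is eventually constant, $q\ge j+\zeta$, and $\nu=O(\eta)$. Lemma 8 gives the bound $O(\eta^{j+1})=o(\eta^r)$.

Since $\eta^r=\delta$, Algorithm 1 eventually fails with probability at most $\delta$.

**Lower bound.** Let $n\le(1-2\zeta)j/(\lambda\eta)$. By Proposition 1, we need only consider $n\ge cN_1$. Then $n\lambda\eta\ge cr$, and $n\lambda\ge n\eta\ge c/\lambda\to\infty$.

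Fix $\gamma\le1/8$ with $(1+4\gamma)^2(1-2\zeta)<1-\zeta$, and use Lemmas 9 and 10 with

$$
w=(1+4\gamma)\lambda,\qquad v=(1+4\gamma)\eta,\qquad k=\lceil(1-\zeta)j\rceil.
$$

Uniformly over these $n$, the fraction in (10) is $(1+o(1))nwv$, which is eventually at most $k$. Also $2n\pi\le nwv\le k$ and $k\le r=o(n)$, so (10) holds.

Moreover $n\pi/k\ge c\gamma^3\eta$. Every objective therefore fails with probability at least

$$
\tfrac14(c\gamma^3\eta/e)^k=\eta^{(1+o(1))k}.
$$

Whether the limit of $r$ is finite or infinite, $\limsup k/r<1$. So this probability eventually exceeds $\delta$. Letting $\zeta\to0$ proves (6). ∎

### Proof of Proposition 4

**Lower bound.** Step 1 of the proof of Proposition 1 covers $n\le N_0/3$, so assume $n\lambda\ge1$. Fix $g$ and put $\phi(x)=\inf_\theta g(x,\theta)$.

If $\phi(x)\ge\phi(y)$ for some $x<y$, the objective always fails on the problem with constant losses $x$ and $y$. We may thus assume that $\phi$ is strictly increasing on $\mathbb R$, and hence finite. We claim that there are $x\in[0,1]$ and $t>0$ with

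$$
\phi(x+2nt)-\phi(x)\ge n\big(\phi(x+t)-\phi(x)\big). \tag{16}
$$

Indeed, as $t\downarrow0$,

$$
\frac1t\int_0^1\big(\phi(x+t)-\phi(x)\big)\,dx=\frac1t\int_1^{1+t}\phi-\frac1t\int_0^t\phi\ \longrightarrow\ \phi(1+)-\phi(0+)>0.
$$

If (16) never held, integrating the reverse inequality and letting $t\downarrow0$ would give $2n\le n$.

We now use a single outlier, as Catoni [5] does for the sample mean. Let $\mathsf L(h_0)=x+t$. Let $\mathsf L(h_1)$ equal $x+2nt$ with probability $\pi=1/(25n^2\lambda)$, and $x$ otherwise. Then

$$
\mathrm{MS}(h_1;\lambda)\le x+2nt\big(\pi+\sqrt{\lambda\pi}\big)<x+t/2,
$$

so $h_0$ is unacceptable when $\tau=0$. If the outlier occurs at least once, (16) gives

$$
G(Q_{h_1})\ge\frac1n\sum_i\phi(\mathsf L_i(h_1))\ge\phi(x+t)=G(Q_{h_0}).
$$

The objective thus fails with probability at least $1-e^{-n\pi}\ge1/(50n\lambda)$, as required. For a scale-invariant objective and $\tau>0$, multiply the losses in these problems by a large constant.

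**Upper bound.** Let $\xi=\bar\eta/2$ and $g(x,a)=a+(x-a)_+/(1-\xi)$. The resulting $G$ commutes with increasing affine maps, and it equals the loss when the loss is constant. We may therefore work with the standardized variables (12) and (14).

For (12), apply Lemma 7 with $Y_i=X_i$ and $\gamma=1/2$. On its event, for every $a$,

$$
a+\frac1{(1-\xi)n}\sum_i(X_i-a)_+\ge a+\frac1{|I|}\sum_{i\in I}(X_i-a)\ge0.
$$

Hence $G(Q_h)\ge a_-(h)$.

For (14), take $a=-1/(2\sqrt{\bar\lambda})$. The standardized objective, multiplied by $1-\xi$, equals $\frac1n\sum_i\max\{X_i,a\}-\xi a$. By (7) its mean is at most $-\sqrt{\bar\lambda}/4$, and its variance is at most $1/n$. By Chebyshev's inequality, $G(Q_{h^\star})\le a_+$ except with probability $16/(n\bar\lambda)$.

On these events every minimizer satisfies (4) with $\tau=0$. The failure probability is at most $2Me^{-n\bar\eta/32}+16/(n\bar\lambda)$, which gives the claim. ∎

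### Proof of Proposition 5

If $n\eta<1$, use Step 1 of the proof of Proposition 1 with a single Bernoulli decision. A tie has probability at least $e^{-3/2}>\delta$.

Otherwise use the problem of Step 2. With probability greater than $3\delta$, we have $G(Q_1)\ge\min_{j\in\{0,2,3\}}G(Q_j)$. On this event, at least one of

$$
G(Q_0)\le G(Q_1),\qquad G(Q_2)\le G(Q_0),\qquad G(Q_3)\le G(Q_0)
$$

holds, so one of the three has probability greater than $\delta$. Each says that the worse member of a pair $\{h_0,h_j\}$ is a minimizer over that pair. By Lemma 10, with the losses scaled up enough at the outset, $|m(h_j)-m(h_0)|>\varepsilon\sigma(h_j)+\tau$ for $j=1,2,3$. As $\sigma(h_0)=0$, the first claim follows.

For a supremum objective, apply this result to $\tilde g(x,\theta)=-g(-x,\theta)$, and then negate both losses. This reverses both the order of the means and the order of the objective values. ∎

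### Proof of Proposition 6

In the four-decision problem, take $w=v=(10\varepsilon)^{p/(p-1)}\le1/4$, $D=4/w$ and $\pi=w/D^p$. Using $\sigma_p(h)\le2\|\mathsf L(h)-y\|_p$ with $y=0$ for $h_1$ and $y=-1$ for $h_2$, we get

$$
m(h_1)\le-w/2,\qquad \sigma_p(h_1)\le4w^{1/p},\qquad m(h_2)\ge3,\qquad\sigma_p(h_2)\le10w^{1/p-1}.
$$

Since $\varepsilon=w^{1-1/p}/10$, it follows that $m(h_1)+\varepsilon\sigma_p(h_1)<0<m(h_2)-\varepsilon\sigma_p(h_2)$. After rescaling, only $h_1$ is acceptable.

Let $2\le n\le1/(8w^2)$. The fraction in (10) equals $1/(n-1)$ if $nw\le1$, and is at most $8nw^2\le1$ otherwise. Also $2n\pi\le1$. Lemma 9 with $k=1$ shows that every objective fails with probability at least $\pi/(4e)$. The same bound holds for $n=1$, since then $Q_1=Q_3$ with probability $\pi$. Finally, $\pi/(4e)\ge\varepsilon^{C_p}$ for a suitable $C_p$. ∎
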